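# A Short Proof of Error Rate Control for AutoMS

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of Zhang, Jiang, Ren, Zou and Dou [1], following the definitions in their supplement. The proof uses one lemma, which rests on the inequalities of Doob and Markov.

The theorem has two conclusions. We prove the FDP bound, (C.1) in [1], with explicit constants; as in [1], the samples must be large enough. **The FDR limit, (C.2) in [1], is false under the printed assumptions**, as Section C.3 shows. Deducing it from the FDP bound, as [1] does, requires the error terms of that bound to vanish. We prove the limit under a strictly weaker condition and show that this condition has the right order.

The following terms are used throughout.

- $\mathcal D=\{X_1,\dots,X_m\}$ is the training set, drawn i.i.d. from the inlier law $P_0$.
- $\mathcal U=\{Z_1,\dots,Z_n\}$ is the test set. Its inliers, indexed by $\mathcal O^c$, are i.i.d. from $P_0$ and independent of $\mathcal D$. Its outliers are arbitrary.
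- $Z$ is a further draw from $P_0$, independent of everything else.
- $\mathcal G$ is the set of candidate detectors, and $\varpi_m=|\mathcal G|$.
- For a set $\widehat{\mathcal O}$ of discoveries, the false discovery proportion and rate are
$$\mathrm{FDP}=\frac{|\widehat{\mathcal O}\cap\mathcal O^c|}{1\vee|\widehat{\mathcal O}|},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$

## A The AutoMS Procedure

A detector $\mathcal M\in\mathcal G$ returns a score function $S_{\mathcal M}$ when trained on $\mathcal D$, and $S^{[-j]}_{\mathcal M}$ when trained without $X_j$. The Jackknife tail and the number of discoveries at threshold $t$ are
$$G_{m,\mathcal M}(t)=\frac1m\sum_{j=1}^m\mathbb I\big(S^{[-j]}_{\mathcal M}(X_j)>t\big),\qquad R_{\mathcal M}(t)=\sum_{i=1}^n\mathbb I\big(S_{\mathcal M}(Z_i)>t\big).$$
Fix a level $\alpha$ and a sequence $0<A_n\le n$ with $A_n=o(n)$. Put
$$\bar t_{m,\mathcal M}=\inf\{t\ge0: G_{m,\mathcal M}(t)\le A_n/n\},$$
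$$L_{\mathcal M}=\inf\Big\{0<t\le\bar t_{m,\mathcal M}:\ nG_{m,\mathcal M}(t)\le\alpha\big(1\vee R_{\mathcal M}(t)\big)\Big\},\tag{1}$$
with $\inf\emptyset=\infty$. Detector $\mathcal M$ reports the test points whose scores exceed $L_{\mathcal M}$. AutoMS selects a detector $\mathcal M^*$ that reports the most points.

## B Earlier Work

Two types of earlier work are relevant: (i) the original proof and the tools we borrow, in items (1)–(3), and (ii) guarantees for related procedures, in item (4).

(1) **The original proof** [1] is the only earlier proof we know of. It uses five lemmas. They discretize the threshold, bound the covariances of the Jackknife indicators through leave-two-out fits, and compare conditional with unconditional tails. We keep its reduction to a ratio of tails above the level $A_n/(2n)$ and its union bound over detectors. Our inequality (6) is a version of its Lemma C.4.

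(2) **The ratio martingale** is classical: an i.i.d. empirical tail divided by its mean is a martingale in the threshold. Exponential bounds for this ratio, such as (7) below, go back at least to Wellner [2]. Storey, Taylor and Siegmund [3] used the martingale for FDR control. We derive the bound we need.

(3) **Comparison with a nonrandom score** under a stability assumption appears in Lei et al. [4]. Barber et al. [5] use stability and a density bound to study Jackknife coverage. Our simplification is to make the comparison for the whole sample before applying any concentration inequality. What remains is an i.i.d. sample and a count of exceptional points, of which only the mean is needed. This removes the grid, the covariances, the leave-two-out fits and the conditional tails.

(4) **Exchangeability-based methods** give finite-sample FDR control [6], also with model selection [7], and FDP bounds uniform in the threshold [8, 9]. They do not apply directly to AutoMS, whose Jackknife and test scores need not be exchangeable. It is known that naive model selection can inflate the FDR [10, 11]. Section C.3 shows that inflation can occur even under the assumptions of [1].

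## C Proofs

The three assumptions are those of [1].

**Assumption 1** (Density). For large $m$ and every $\mathcal M\in\mathcal G$, the law of $S_{\mathcal M}(Z)$ given $\mathcal D$ has a density bounded by a constant $c_f$.

**Assumption 2** (Learning stability). There are nonrandom functions $\check\mu_{\mathcal M}$ and sequences $\kappa_m,\zeta_m\to0$ such that, for large $m$ and every $\mathcal M\in\mathcal G$,
$$\mathbb P\big(|S_{\mathcal M}(Z)-\check\mu_{\mathcal M}(Z)|>\kappa_m\big)\le\zeta_m.$$
As in the proofs of Lemmas C.2 and C.3 of [1], this is understood to cover the fits $S^{[-j]}_{\mathcal M}$ too.

**Assumption 3** (Rates). With $B_m=2c_f\kappa_m+3\zeta_m$, each of $B_m$, $n\varpi_mB_m$ and $m\varpi_m/A_n^{2/3}$ tends to zero.

**Theorem 1** (FDR control). *Let $0<\alpha<1$, and let $m$ be large enough for Assumptions 1 and 2 to apply.*

*(i) Suppose $A_n\ge\alpha^{-6}$, which under Assumption 3 holds for all large $m,n$. For every $0<\delta<1$, with probability at least $1-2\delta$,*
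$$\mathrm{FDP}(L_{\mathcal M^*})\le\alpha\left[1+\frac{4nB_m}{A_n}+48\sqrt{\frac{\varpi_m}{\delta A_n^{2/3}}}+48\sqrt{\frac{\varpi_mW_{mn}}{\delta}}\right],\tag{2}$$
*where $W_{mn}=\Big(\dfrac{n}{mA_n^{2/3}}+\dfrac{n}{A_n^{4/3}}\Big)(1+15B_m+2m^2B_m)$.*

*(ii) Suppose Assumption 3 holds and*
$$\log(2\varpi_m)=o(mA_n/n).\tag{3}$$
*Then*
$$\limsup_{(m,n)\to\infty}\mathrm{FDR}(L_{\mathcal M^*})\le\alpha.\tag{4}$$

Displays (2) and (4) are (C.1) and (C.2) of [1]. To deduce (4) from (2), one needs $\varpi_mW_{mn}\to0$, which Assumption 3 does not imply. Condition (3) holds even if $\varpi_mW_{mn}$ is only bounded, because
$$\frac{\log(2\varpi_m)}{mA_n/n}\le\frac{n\varpi_m}{mA_n}\le\frac{\varpi_mW_{mn}}{A_n^{1/3}}.$$

### C.1 Proof of Theorem 1

We abbreviate $A_n,B_m,\varpi_m,\kappa_m,\zeta_m$ to $A,B,\varpi,\kappa,\zeta$, and drop the index $\mathcal M$ when the detector is fixed. Set
$$p=\frac{A}{2n},\qquad r=\frac{(m\wedge n)A}{n},\qquad G(t)=\mathbb P(S(Z)>t).$$
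The probability defining $G$ is unconditional. By Assumption 1, $G$ is $c_f$-Lipschitz, so there is a nonrandom $\tau\in\mathbb R$ with $G(\tau)=p$.

**Proof of Theorem 1.** Both parts follow from one inequality: for $0<x\le1/48$,
$$\mathbb P\Big(\max_{\mathcal M\in\mathcal G}\mathrm{FDP}(L_{\mathcal M})>\alpha(1+48x)\Big)\le\varpi\Big(4e^{-rx^2}+\frac{nB}{xA}\Big).\tag{5}$$

*Proof of (5).* Fix a detector. Add independent draws from $P_0$ to the test inliers until there are $n$ of them, and let $H(t)$ be the fraction of these $n$ points with score above $t$. There are at most $nH(t)$ false discoveries at threshold $t$.

By Assumption 2, Lemma 1 below applies to $H$, with the $Y_i$ being the values of $\check\mu$ at these $n$ points. It also applies to $G_m$, with $T_j=S^{[-j]}(X_j)$ and $Y_j=\check\mu(X_j)$, because $X_j$ is independent of $S^{[-j]}$. Take $\epsilon=4x$. Outside an event of probability at most $4e^{-rx^2}+nB/(xA)$, both $H/G$ and $G_m/G$ lie in $[1-16x,1+16x]$ throughout $(-\infty,\tau]$. Since $16x\le1/3$, we then have
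$$G_m(\tau)\le A/n,\qquad H(t)\le(1+48x)\,G_m(t)\quad\text{for all }t\le\tau.$$

The first inequality gives $\bar t_m\le\tau\vee0$. If the set in (1) is empty, the FDP is zero. Otherwise $\bar t_m>0$, so $L\le\bar t_m\le\tau$. The inequality in (1) holds at $L$ by right-continuity of $G_m$ and $R$. Hence
$$nH(L)\le(1+48x)\,nG_m(L)\le\alpha(1+48x)\big(1\vee R(L)\big),$$
and so $\mathrm{FDP}(L)\le\alpha(1+48x)$. A union bound over $\mathcal G$ proves (5).

*Part (i).* Take
$$x=\sqrt{\frac{\varpi}{\delta}\Big(\frac1r+\frac{nB}{A}\Big)}.$$
By the definitions of $r$ and $W_{mn}$,
$$A^{1/3}\Big(\frac1r+\frac{nB}A\Big)\le A^{-2/3}\Big(1+\frac nm+nB\Big)\le A^{-2/3}+W_{mn}.$$
Thus the right side of (2) is at least $\alpha(1+48A^{1/6}x)$. If $x>1/48$, this exceeds $\alpha A^{1/6}\ge1$, and (2) holds surely. If $x\le1/48$, we use (5) and $4e^{-y}\le2/y$. As $A\ge1$, the probability that (2) fails is at most
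$$\frac{\varpi}{x^2}\Big(\frac2r+\frac{nB}{A}\Big)\le2\delta.$$

*Part (ii).* Assumption 3 gives $A\to\infty$ and eventually $m\le A\le n$, so $r=mA/n$. For fixed $x$, the right side of (5) tends to zero by (3) and $n\varpi B\to0$. Since $\mathrm{FDP}\le1$, we get $\limsup\mathrm{FDR}\le\alpha(1+48x)$. Let $x\downarrow0$. $\square$

**Remark.** The last step uses only $\log(2\varpi)=o(r)$ and $n\varpi B=o(A)$. With Assumptions 1 and 2, these two conditions therefore suffice for (4). They allow $m\ge n$, which Assumption 3 excludes.

### C.2 A Lemma

The lemma allows any dependence among the scores $T_i$, and it allows ties.

**Lemma 1** (Uniform ratio bound). *Fix a detector satisfying Assumptions 1 and 2. Let $Y_1,\dots,Y_N$ be i.i.d. copies of $\check\mu(Z)$, and let $T_1,\dots,T_N$ be random variables with $\mathbb P(|T_i-Y_i|>\kappa)\le\zeta$ for each $i$. Put $H(t)=N^{-1}\sum_i\mathbb I(T_i>t)$. For $0<\epsilon\le1/2$,*
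$$\mathbb P\Big(\sup_{t\le\tau}\Big|\frac{H(t)}{G(t)}-1\Big|>4\epsilon\Big)\le2e^{-Np\epsilon^2/8}+\frac{B}{\epsilon p}.$$

*Proof.* We may assume $B\le\epsilon p$, since otherwise the bound exceeds one. Write $F(s)=\mathbb P(Y_1>s)$ and $\widehat F(s)=N^{-1}\sum_i\mathbb I(Y_i>s)$. Assumption 2 gives $G(t+2\kappa)-\zeta\le F(t\pm\kappa)\le G(t-2\kappa)+\zeta$. As $G$ is $c_f$-Lipschitz,
$$|F(t\pm\kappa)-G(t)|\le B\le\epsilon p\le\epsilon G(t)\qquad(t\le\tau).\tag{6}$$
In particular, $\nu:=NF(\tau+\kappa)\ge Np/2$.

Let $\mathcal F_s$ be generated by the events $\{Y_i>v\}$ with $v\le s$ and $i\le N$. For $s\le s'\le\tau+\kappa$, independence gives
$$\mathbb P(Y_i>s'\mid\mathcal F_s)=\mathbb I(Y_i>s)\,F(s')/F(s).$$
So $M_s=\widehat F(s)/F(s)$ is a right-continuous martingale on $s\le\tau+\kappa$. The variable $\nu M_{\tau+\kappa}$ is binomial with mean $\nu$, so for $|\theta|\le1$,
$$\mathbb E\,e^{\theta\nu(M_{\tau+\kappa}-1)}\le e^{\nu(e^\theta-1-\theta)}\le e^{\nu\theta^2}.$$
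Doob's inequality states that $\mathbb P(\sup_{s\le u}Q_s>\lambda)\le\mathbb EQ_u/\lambda$ for a nonnegative right-continuous submartingale $Q$ and $\lambda>0$. Apply it to $Q_s=e^{\theta\nu(M_s-1)}$, with $\theta=\pm\epsilon/2$ and $\lambda=e^{\nu\epsilon^2/2}$:
$$\mathbb P\Big(\sup_{s\le\tau+\kappa}|M_s-1|>\epsilon\Big)\le2e^{-\nu\epsilon^2/4}\le2e^{-Np\epsilon^2/8}.\tag{7}$$

Let $b$ be the fraction of indices with $|T_i-Y_i|>\kappa$. Since $\mathbb Eb\le\zeta\le B$, Markov's inequality gives $\mathbb P(b>\epsilon p)\le B/(\epsilon p)$. Outside this event and the event in (7), we obtain from (6), for all $t\le\tau$,
$$H(t)\le\widehat F(t-\kappa)+b\le\big((1+\epsilon)^2+\epsilon\big)G(t)\le(1+4\epsilon)G(t),$$
$$H(t)\ge\widehat F(t+\kappa)-b\ge\big((1-\epsilon)^2-\epsilon\big)G(t)\ge(1-4\epsilon)G(t).\qquad\square$$

### C.3 Counterexamples

This subsection is not used in the proof. It shows that neither (3) nor a sample-size requirement depending on $\alpha$ can be omitted.

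Let $P_0$ be uniform on $[0,1]^{\varpi}$, and let every test point be an inlier. Detector $k$ ignores its training data and returns the $k$th coordinate. Assumptions 1 and 2 hold with $c_f=1$ and $\kappa=\zeta=0$, and Assumption 3 reduces to $m\varpi=o(A^{2/3})$. The FDP of AutoMS is one whenever some detector makes a discovery.

**Example 1** (Failure of the printed FDR limit). Take $\varpi=1$, $A=m^2$ and $n=m^4$, with $m\ge2$. Then Assumptions 1–3 hold and $A=o(n)$. Because $A/n<1/m$, we have $\bar t_m=\max_jX_j$ and $G_m(\bar t_m)=0$. Hence $L\le\max_jX_j$, and for every $\alpha$,
$$\mathrm{FDR}=\mathbb P(\mathrm{FDP}=1)\ge\mathbb P\Big(\max_iZ_i>\max_jX_j\Big)=\frac n{n+m}\longrightarrow1.$$
So (4) does not follow from Assumptions 1–3.

Now fix $m$ and $\delta=1/4$ in the same example. For small $\alpha$ the right side of (2) is below one, whatever universal constants replace 48, while $\mathbb P(\mathrm{FDP}=1)>1/2$. So the sample size from which (2) holds must depend on $\alpha$.

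The next result shows that the order $\log(2\varpi_m)$ in (3) cannot be reduced.

**Proposition 1** (Sharpness). *In the model above, suppose $A=o(n)$, $m\varpi=o(A^{2/3})$ and $mA/n=o(\log(2\varpi))$. Then $\mathrm{FDR}(L_{\mathcal M^*})\to1$ for every $0<\alpha<1$.*

*Proof.* Put $q=2A/(\alpha n)$, which is eventually at most $1/2$. Let $E_k$ be the event that the $k$th coordinate exceeds $1-q$ at no training point and at $A/\alpha$ or more test points. Almost surely on $E_k$, detector $k$ has $0<\bar t_m\le1-q$ and
$$nG_m(\bar t_m)\le A\le\alpha R(\bar t_m),$$
so it makes a discovery.

The events $E_k$ are independent. By Chebyshev's inequality for the binomial test count, their common probability $\pi$ satisfies
$$\pi\ge(1-q)^m\Big(1-\frac4{nq}\Big)\ge e^{-4mA/(\alpha n)}\Big(1-\frac{2\alpha}A\Big)=(1-o(1))\,(2\varpi)^{-o(1)}.$$
Along any subsequence with $\varpi$ bounded, $\pi\to1$. Along any subsequence with $\varpi\to\infty$, $\varpi\pi\to\infty$. Therefore $1-\mathrm{FDR}\le(1-\pi)^\varpi\to0$. $\square$
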